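# Prior near-ignorance when conjugate posteriors are improper: a sharp lower bound, and how much of multinomial nonparametric predictive inference is Bayesian

Claude

*Autonomous unpublished manuscript*

In an exponential family with natural parameter space $\mathbb R^k$, the near-ignorance model of Benavoli and Zaffalon has posterior means $\hat y_n+\mathbb L/n$, with $\mathbb L$ a convex body, as long as all its posteriors are proper. This paper studies the remaining samples. Suppose that the mean is determined by the posterior kernel, proper or not. For symmetric $\mathbb L$ and $k\ge3$, there are then families in which the means must leave this set, unless $\mathbb L$ is an ellipsoid. For the box and the cross-polytope, the worst-case enlargement is exactly $2-2/k$, and explicit truncations attain it.

A multivariate version of Walley's bounded derivative model avoids this loss. We use it to construct one data-independent, translation-invariant set of proper priors that reproduces multinomial nonparametric predictive inference (NPI) on every function of the next observation, and on every monotone function of finitely many future observations. This holds for every non-empty sample, even with unobserved categories. On other functions our model stays within the NPI bounds. The agreement cannot be extended: no set of posteriors that stays within the NPI bounds at all horizons, even one chosen after seeing the data, attains an NPI bound that our model misses.

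Keywords: Prior near-ignorance, exponential families, improper posteriors, nonparametric predictive inference.

AMS Subject Classification: 62F15; 62A01; 52A21.

## 1. Introduction

A Bayesian analyst who knows almost nothing about a parameter can work with a set of priors and report lower and upper expectations. The set should give vacuous prior answers to the questions of interest and still respond to data. Walley [1] calls this near-ignorance. Examples are the imprecise Dirichlet model [2], the bounded derivative model for a scalar parameter [3], and the conjugate model for one-parameter exponential families in [4].

For $k$-parameter families, Benavoli and Zaffalon [5] propose the kernels $\exp(\ell^Tw)$, with $\ell$ in a convex body $\mathbb L$. Their posterior means fill the set $\hat y_n+\mathbb L/n$ whenever all the posteriors are proper [5, Cor. 4.7]. This condition fails when the sample mean is near the boundary of its range, for instance when a category has not been observed. No general description is given for that case.

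The same samples separate their model from nonparametric predictive inference (NPI) for multinomial data [6, 7], a method derived from a probability wheel without any prior. In [5, Sec. 7.3] the two sets of one-step formulas are found to agree when all categories have been observed. They can differ otherwise, and it is remarked that the model could imitate the treatment of unobserved categories in NPI only through data-dependent priors.

In this paper, we determine how far these two results can be extended. First, we prove a lower bound for every method that assigns a mean to a posterior kernel, proper or not. This covers every truncation that does not depend on $\ell$. For symmetric $\mathbb L$, the best worst-case enlargement of $\mathbb L$ is a geometric constant $\kappa(\mathbb L)$. For $k\ge3$ it equals one only for ellipsoids. For the other two shapes suggested in [5], the box and the cross-polytope, it takes its largest possible value $2-2/k$. We give optimal truncations for all three shapes.

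Second, we show that a set of proper, non-conjugate priors has no such loss. From it we build a fixed set of priors that gives the NPI bounds for all one-step predictions and all monotone multi-step predictions. The latter include the events "at least $t$ of the next $m$ observations belong to $J$" used for category selection in [8]. Finally, we characterize the NPI bounds that can be attained by a Bayesian model staying within NPI at all horizons, and prove that our set attains all of them.

Several ingredients are known. Our priors are multivariate versions of those in [3], and their posterior means are computed by the integration by parts of [9]. That the one-step NPI bounds are generated by intervals for single categories was observed in [10]. NPI rests on Hill's assumption $A_{(n)}$ [11], whose Bayesian justification for continuous data uses finitely additive priors [12]. For binary data, the linear version of NPI [13] has the one-step bounds of an imprecise Beta model, and the latent uniform variables of Section 5 go back to Dempster [14]. The characterization of ellipsoids that we use is due to Klee [15] and Garkavi [16]. The number $2-2/k$ is also Bohnenblust's bound for projections onto hyperplanes [17]; see [18] for such projections in sequence spaces. To our knowledge, the closest earlier link between multinomial NPI and a set of priors is the partial one-step agreement in [5].

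**Notation** $|w|$ is the Euclidean norm and $\|w\|_q$ the $q$-norm. For a set $J$, $|J|$ is its cardinality. $\mathbb L$ is always compact and convex, with the origin in its interior. When $\mathbb L=-\mathbb L$, we write $\|\cdot\|_{\mathbb L}$ for the norm with unit ball $\mathbb L$ and for the induced operator norm. Lower and upper expectations are related by $\underline E[f]=-\overline E[-f]$. The sample size is $n\ge1$.

## 2. Exponential Families and Near-Ignorance

Observations are i.i.d. with density $\exp(y^Tw-b(w))$ w.r.t. a measure on $\mathbb R^k$ that is not concentrated on a hyperplane. We assume throughout that $b$ is finite on $\mathbb R^k$. Let $\mathscr C$ be the closed convex hull of the support and $\mathscr Y_0$ its interior. Put
$$K_y(w)=\exp\big(n(y^Tw-b(w))\big),\qquad y\in\mathbb R^k .$$
The likelihood of a sample with mean $\hat y_n\in\mathscr C$ is proportional to $K_{\hat y_n}$.

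**Lemma 2.1.**

*(i) $\nabla b$ takes values in $\mathscr Y_0$. For all $w$ and $u\neq0$, $u^T\nabla b(w+\rho u)$ increases to $\sup_{y\in\mathscr C}u^Ty$ as $\rho\to\infty$.*

*(ii) $K_y$ is integrable if and only if $y\in\mathscr Y_0$. In that case $|\nabla b|K_y$ is integrable, and $\nabla b$ has mean $y$ under the normalized kernel.*

Part (i) is standard [19]: the mean of an exponentially tilted real variable increases to the top of its support. Part (ii) is [9, Ths. 1–2].

Four properties are required of a set of priors in [5]:

- (A1) invariance of lower expectations, here under translations of $w$;
- (A2) prior ignorance, i.e., $\underline E[g]=\inf g$ and $\overline E[g]=\sup g$ for chosen bounded functions $g$;
- (A3) learning, i.e., these bounds change after enough data;
- (A4) convergence of the lower and upper posterior expectations to an ordinary Bayesian one.

The prior kernel $\exp(\ell^Tw)$ gives the posterior kernel $K_y$ with $y=\hat y_n+\ell/n$. By Lemma 2.1, the posterior mean of $\nabla b$ is $y$ if $y\in\mathscr Y_0$. Otherwise the posterior is improper, and a mean must be assigned in some other way.

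For categorical data with $d$ categories and chances $\theta$, we have $k=d-1$ and $w_j=\ln(\theta_j/\theta_d)$. We append a last coordinate to $\ell$ so that it lies in $H=\{\ell\in\mathbb R^d:\sum_j\ell_j=0\}$, and identify $\mathscr C$ with the probability simplex $\Delta$. For counts $\mathbf n=(n_1,\dots,n_d)$, the posterior kernel is that of the Dirichlet distribution $\mathrm{Dir}(\mathbf n+\ell)$. The permutation-invariant choice in [5, Cor. 4.8] is
$$\mathbb L_c=\{\ell\in H:\ |\ell_j|\le c\ \text{ for all }j\}.$$

## 3. A Lower Bound for Conjugate Kernels

In this section $\mathbb L=-\mathbb L$ and $k\ge2$.

**Definition 3.1.** Given the family and $n$, a *kernel rule* is a map $\mu:\mathscr C+\mathbb L/n\to\mathscr C$ with $\mu(y)=y$ on $\mathscr Y_0$. Its *inflation* is
$$\sup\big\{\,n\|\mu(\hat y_n+\ell/n)-\hat y_n\|_{\mathbb L}:\ \hat y_n\in\mathscr C,\ \ell\in\mathbb L\,\big\}.$$

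Here $\mu(y)$ is the mean assigned to $K_y$. The inflation is the least $\lambda$ such that the posterior means always lie in $\hat y_n+\lambda\mathbb L/n$. Define
$$\kappa(\mathbb L)=\sup_S\ \min_{z\in S}\ \max_{\ell\in S}\|\ell-z\|_{\mathbb L},\tag{1}$$
where $S$ ranges over the non-empty compact convex subsets of $\mathbb L$. Taking $S=\mathbb L$ shows that $\kappa(\mathbb L)\ge1$.

**Theorem 3.2.**

*(i) For every family and every $n$, some kernel rule has inflation at most $\kappa(\mathbb L)$.*

*(ii) For every $\lambda<\kappa(\mathbb L)$ there is a family with bounded support in which, for every $n$, every kernel rule has inflation greater than $\lambda$.*

*(iii) $\kappa(\mathbb L)\le2-2/k$, with equality for the unit balls of $\|\cdot\|_\infty$ and $\|\cdot\|_1$.*

*(iv) For $k\ge3$, $\kappa(\mathbb L)=1$ if and only if $\mathbb L$ is an ellipsoid.*

*Proof.* Consider (i). For $y\in\mathscr C$ set $\mu(y)=y$. For any other $y$ in the domain, let $S=\mathbb L\cap n(y-\mathscr C)$. Take $z\in S$ attaining the minimum in (1) and set $\mu(y)=y-z/n\in\mathscr C$. If $y=\hat y_n+\ell/n$, then $\ell\in S$ and $n(\mu(y)-\hat y_n)=\ell-z$, whose norm is at most $\kappa(\mathbb L)$.

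Consider (ii). Choose $S$ whose min–max value in (1) exceeds $\lambda$. This value is continuous in the Hausdorff distance. Replacing $S$ by $(1-\varepsilon)S+\varepsilon\mathbb L$, we may therefore assume that $S$ has interior points. The compact convex set
$$T=\{z:\ \|\ell-z\|_{\mathbb L}\le\lambda\ \text{ for all }\ell\in S\}$$
is disjoint from $S$. Hence there are $u$ and $\ell_0\in S$ with $u^Tz<u^T\ell_0\le u^T\ell$ for all $z\in T$ and $\ell\in S$.

Take the family generated by the uniform distribution on $\mathscr C=\ell_0-S$. Then $0\in\mathscr C$, and $u^Tx\le0$ on $\mathscr C$. For each $\ell\in S$, the sample mean $\hat y_n=(\ell_0-\ell)/n$ belongs to $\mathscr C$, and $\hat y_n+\ell/n=\ell_0/n$. Given a kernel rule, put $z=\ell_0-n\mu(\ell_0/n)$. Since $u^Tz\ge u^T\ell_0$, we have $z\notin T$. Thus, for some $\ell\in S$,
$$n\|\mu(\ell_0/n)-\hat y_n\|_{\mathbb L}=\|\ell-z\|_{\mathbb L}>\lambda .$$
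The inequality persists for nearby $\ell\in S$, so it holds on a set of samples of positive probability.

Consider (iii), and let $\lambda=2-2/k$. We apply Helly's theorem to the collection formed by $S$ and the balls $\ell+\lambda\mathbb L$, $\ell\in S$. All the balls contain the origin. The set $S$ and any $k$ balls, with centres $\ell_1,\dots,\ell_k$, contain $\bar\ell=k^{-1}\sum_i\ell_i$, because $\|\bar\ell-\ell_i\|_{\mathbb L}\le2(k-1)/k$. So any $k+1$ members of the collection intersect, and hence all do. This proves the upper bound.

For the box, let $S$ be the convex hull of the vectors $\mathbf 1-2e_i$. Every $z\in S$ has coordinate sum $k-2$, so some $z_i\ge1-2/k$. Its distance from $\mathbf 1-2e_i$ is then at least $2-2/k$. For the cross-polytope, let $S$ be the convex hull of the $e_i$. Every $z\in S$ has some $z_i\le1/k$, and $\|e_i-z\|_1=2(1-z_i)\ge2-2/k$.

Consider (iv). For a Euclidean norm, the point $z\in S$ nearest to the origin satisfies $\|\ell-z\|_{\mathbb L}\le\|\ell\|_{\mathbb L}$ on $S$, so $\kappa(\mathbb L)=1$. The converse is the Klee–Garkavi theorem [15, 16]: in dimension at least three, if every compact convex subset of the unit ball lies in a unit ball centred at one of its own points, then the norm is Euclidean. □

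The rule in part (i) need not come from any prior. We next show that, for the three shapes in [5, Sec. 4.1], the bound is attained by truncating the priors. For $1<q<\infty$, let $\mu_r(y)$ be the mean of $\nabla b$ under $K_y$ restricted to $\{\|w\|_q\le r\}$ and normalized. On the sphere $U=\{\|u\|_q=1\}$, the gradient $v(u)$ of the norm has components $\operatorname{sign}(u_i)|u_i|^{q-1}$, and $u^Tv(u)=1$.

**Lemma 3.3.** *For every family, $n$, $\hat y_n\in\mathscr C$ and $\ell\in\mathbb L$,*
$$\limsup_{r\to\infty}\ n\|\mu_r(\hat y_n+\ell/n)-\hat y_n\|_{\mathbb L}\ \le\ \Lambda:=\max_{u\in U}\|I-v(u)u^T\|_{\mathbb L}.$$

*Proof.* Let $y=\hat y_n+\ell/n$. Since $I-v(u)u^T$ is a non-zero projection, $\Lambda\ge1$. If $y\in\mathscr Y_0$, then $\mu_r(y)\to y$ and the claim follows. Assume that $y\notin\mathscr Y_0$, so that $K_y$ has infinite integral.

Write $w=\rho u$ with $u\in U$. Then $dw=\rho^{k-1}d\rho\,\varsigma(du)$, where $\varsigma$ is surface measure divided by $|v(u)|$. Let $E_r$ denote expectation under the truncated posterior, and set
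$$\tau_r(u)=\frac{r^{k-1}K_y(ru)}{\int_0^r\rho^{k-1}K_y(\rho u)\,d\rho}\ \ge0 .$$
Since $\nabla K_y=n(y-\nabla b)K_y$, the divergence theorem gives $n(y-\mu_r(y))=E_r[\tau_r(u)v(u)]$. Equivalently,
$$n(\mu_r(y)-\hat y_n)=E_r[\ell-\tau_r(u)v(u)].\tag{2}$$
Writing the numerator of $\tau_r$ as the integral of its radial derivative, we obtain
$$\tau_r(u)\le u^T\ell+E_r[\eta\mid u],\qquad \eta(\rho u)=\frac{k-1}{\rho}+n\big(u^T\hat y_n-u^T\nabla b(\rho u)\big)_+ .$$

By Lemma 2.1(i), $\eta(\rho u)$ decreases to zero as $\rho\to\infty$. By Dini's theorem the convergence is uniform on $U$. Moreover, $\eta$ is locally integrable because $k\ge2$, and the normalizing constant of $E_r$ tends to infinity. It follows that $E_r[\eta]\to0$.

Let $\tau'_r=\min\{\tau_r,(u^T\ell)_+\}$. Then $0\le\tau_r-\tau'_r\le E_r[\eta\mid u]$, so replacing $\tau_r$ by $\tau_r'$ changes (2) by $o(1)$. The vector $\ell-\tau'_rv(u)$ lies on the segment from $\ell$ to $(I-v(u)u^T)\ell$. Its norm is therefore at most $\Lambda$. □

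**Theorem 3.4.** *Let $k\ge3$ and let $\mathbb L$ be the unit ball of $\|\cdot\|_p$. Choose*
$$q=\frac{k}{k-2}\ \text{ if }p=\infty,\qquad q=2\ \text{ if }p=2,\qquad q=\frac k2\ \text{ if }p=1 .$$
*For every family and every $n$, any choice of cluster points of $\mu_r(y)$ as $r\to\infty$ is a kernel rule with inflation at most $\kappa(\mathbb L)$.*

*Proof.* By Lemma 3.3, cluster points exist and it suffices to bound $\Lambda$. For $p=2$ the projection is orthogonal, so $\Lambda=1$.

For $p=\infty$, the operator norm is the largest absolute row sum. Put $\delta=q-1=2/(k-2)$ and $x_i=|u_i|/\|u\|_1$. Since $u_iv_i\in[0,1]$, the sum for row $i$ is
$$1-u_iv_i+|v_i|\big(\|u\|_1-|u_i|\big)=1+\frac{x_i^\delta(1-2x_i)}{\sum_jx_j^{1+\delta}} .$$
By convexity, the denominator is at least $k^{-\delta}$. The numerator is largest at $x_i=\delta/(2+2\delta)=1/k$, where it equals $k^{-\delta}(1-2/k)$. Hence $\Lambda\le2-2/k$.

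For $p=1$, the exponents $k/2$ and $k/(k-2)$ are conjugate. Thus $v(u)$ is a unit vector for $\|\cdot\|_{k/(k-2)}$, and the gradient of that norm at $v(u)$ is $u$. The operator $1$-norm of $I-vu^T$ equals the operator $\infty$-norm of $I-uv^T$, which we have just bounded. □

The worst case already occurs for a familiar family.

**Example 3.5.** Take four categories, $\mathbb L=\mathbb L_1$ and $n=5$. The kernel with $\mathbf n+\ell=(-1,2,2,2)$ arises from each of the samples $(0,3,1,1)$, $(0,1,3,1)$ and $(0,1,1,3)$. Whatever mean is assigned to it, one of the last three categories receives at most $1/3$. For one of these samples, a category seen three times therefore has lower probability at most $1/3$, instead of $(3-1)/5=2/5$. The inflation is at least $4/3$, which is $2-2/k$ for $k=3$.

The truncation in [5] depends on the signs of $\ell$, so Theorem 3.2 does not cover it. However, it does worse on this example. Take $\mathbf n=(0,1,1,3)$ and $\ell=(-1,1,1,-1)$. Once the bounds on $w_2,w_3$ have been sent to infinity, the posterior is proportional to $\theta_1^{-2}\theta_2\theta_3\theta_4$ on $\{\theta_1\ge e^{-r}\theta_4\}$. Under it, $(\theta_2,\theta_3,\theta_1+\theta_4)$ is $\mathrm{Dir}(2,2,1)$, so the mean of $\theta_4$ is at most $1/5$. Thus [5, Cor. 4.9], which gives $2/5$, does not extend to all samples with improper posteriors. □

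## 4. Exact Posterior Means with Proper Priors

We now drop the symmetry of $\mathbb L$. Let $\mathscr B(\mathbb L)$ be the set of probability densities $e^\phi$ on $\mathbb R^k$ such that:

- $\phi$ is Lipschitz and $\nabla\phi\in\mathbb L$ almost everywhere;
- $\phi(w)\le A-\varepsilon|w|$ for some $A$ and $\varepsilon>0$, which may depend on $\phi$.

For $k=1$ this is, apart from the tail condition, the model of [3].

**Theorem 4.1.**

*(i) $\mathscr B(\mathbb L)$ is translation invariant. It satisfies prior ignorance for $g=h(u^T\nabla b)$, for every $u\ne0$ and every bounded monotone $h$.*

*(ii) For every $n$ and $\hat y_n\in\mathscr C$, all its posteriors are proper, and the closure of its set of posterior means of $\nabla b$ is*
$$(\hat y_n+\mathbb L/n)\cap\mathscr C.\tag{3}$$

*(iii) The points of $\mathscr Y_0$ are dense in (3). For each such point $y$, the normalized kernel $K_y$ is a limit of posteriors in total variation.*

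*Proof.* Translations preserve $\mathscr B(\mathbb L)$. Translate one of its members by $\rho u$ and let $\rho\to\pm\infty$. By Lemma 2.1(i) and bounded convergence, the expectation of $g$ tends to the two extremes of $g$. This proves (i).

Fix a prior $e^\phi$ and let $G=e^\phi K_{\hat y_n}$. Choose $y'\in\mathscr Y_0$ with $n|\hat y_n-y'|\le\varepsilon$. Then $G\le e^AK_{y'}$. By Lemma 2.1(ii), both $G$ and
$$\nabla G=(\nabla\phi+n\hat y_n-n\nabla b)\,G$$
are integrable. As $G$ is locally Lipschitz, integration along coordinate lines gives $\int\nabla G=0$. Therefore
$$E[\nabla b\mid n,\hat y_n]=\hat y_n+\frac1nE[\nabla\phi\mid n,\hat y_n],$$
and this point belongs to (3) by convexity.

Since the origin is interior to $\mathbb L$, the set (3) contains a point of $\mathscr Y_0$. The segment from this point to any other point of (3) lies in $\mathscr Y_0$, except possibly for its far end. This proves the density claim.

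Finally, let $y=\hat y_n+\ell/n\in\mathscr Y_0$ with $\ell\in\mathbb L$. Choose $\varepsilon>0$ such that $\mathbb L$ contains the Euclidean ball of radius $\varepsilon$, and set
$$\phi_r(w)=\min\{\ell^Tw,\ r-\varepsilon|w|\}.$$
After normalization, $e^{\phi_r}$ belongs to $\mathscr B(\mathbb L)$. As $r\to\infty$, $e^{\phi_r}K_{\hat y_n}$ increases to $K_y$. By dominated convergence, the posteriors converge in total variation and their means converge to $y$. This completes (ii) and (iii). □

When $\mathscr C$ is bounded, the theorem gives (A1)–(A4) for the linear functions of $\nabla b$.

### 4.1 *Categorical Distribution*

For a set $J$ of categories, let $n_J=\sum_{j\in J}n_j$, and let $o(J)$ be the number of its categories that have been observed.

**Corollary 4.2.** *Under $\mathscr B(\mathbb L_c)$, for every non-empty sample,*
$$\overline P(Y_{n+1}\in J\mid\mathbf n)=\frac1n\Big(n_J+\min\Big\{c|J|,\ \sum_{j\notin J}\min(c,n_j)\Big\}\Big).\tag{4}$$
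*For $c=1$, the lower and upper probabilities are*
$$\frac{n_J-\min\{|J^c|,\,o(J)\}}{n}\qquad\text{and}\qquad\frac{n_J+\min\{|J|,\,o(J^c)\}}{n}.\tag{5}$$

*Proof.* By (3), we must maximize $\sum_{j\in J}\ell_j$ subject to $\sum_j\ell_j=0$ and $-\min(c,n_j)\le\ell_j\le c$. The categories in $J$ can gain at most $c|J|$. The others can lose at most $\sum_{j\notin J}\min(c,n_j)$. The smaller of the two amounts is feasible. Lower probabilities follow by taking complements. □

The bounds (5) are exactly those of NPI [7], reported in [5, Eq. (38)]. The dependence of NPI on unobserved categories thus comes from intersecting a fixed box, centred at the observed frequencies, with the simplex.

Countably many categories can be handled too. Take the union over $d$ of the sets $\mathscr B(\mathbb L_1)$ on the first $d$ categories, and update the priors that give the data positive probability. Taking the supremum over $d$ shows that (5) remains true, with infinite cardinalities allowed. A specified new category then has upper probability $1/n$. The event "some new category" has upper probability equal to the number of observed categories divided by $n$. This is the distinction drawn in [6].

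## 5. Comparison with Nonparametric Predictive Inference for Several Future Observations

### 5.1 *The Probability Wheel*

NPI represents the observations as marks on a circle, on which each category occupies one arc. The order of the arcs and the positions of their ends are unknown. Each new mark falls with equal probability in each of the slices between the existing marks [7, 8]. We formalize this construction for arbitrary functions of the future observations, unrolling the circle onto the real line.

Let $X_0=0$, let $X_1<\dots<X_{n-1}$ be the order statistics of $n-1$ independent uniform variables on $(0,1)$, and put $X_{i+n}=X_i+1$. *Slice* $i$ is the interval $(X_i,X_{i+1})$. The lengths of $n$ consecutive slices are $\mathrm{Dir}(1,\dots,1)$.

Fix an order $\sigma$ of the $d\ge3$ categories, and name them $1,\dots,d$ in that order. Extend the counts periodically to all integers, and define $N_0=0$ and $N_h-N_{h-1}=n_h$. The mark $X_i$ has as its *label* $h_i$ the integer $h$ with $N_{h-1}<i\le N_h$. A label represents its residue modulo $d$. Note that
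$$h_i\le h\le h_{i+1}\iff N_{h-1}\le i\le N_h .\tag{6}$$
We call such an $h$ *eligible* for slice $i$. A slice has at most $d+1$ eligible labels.

A *colouring* is a non-decreasing map $\chi:\mathbb R\to\mathbb Z$ with $\chi(x+1)=\chi(x)+d$ and $\chi(X_i)=h_i$. Let $V_1,V_2,\dots$ be further independent uniform variables on $(0,1)$. Let $Y^\chi$ be the vector of categories that $\chi$ gives to $V_1,\dots,V_m$.

**Definition 5.1.** For a real function $f$ of the next $m$ categories, the NPI upper expectation is
$$\overline N[f]=\max_\sigma\overline N_\sigma[f],\qquad\overline N_\sigma[f]=E[F],\qquad F=\max_\chi f(Y^\chi).$$

The order $\sigma$ is thus chosen before the future marks are drawn. Any non-decreasing labelling of the old and new marks that increases by $d$ over each period extends to a colouring. Hence $F$ depends only on the *arrangement* of $V_1,\dots,V_m$, by which we mean their slices and their order within each slice.

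A colouring is *simple* if it is constant on each slice. It is specified by a free choice $\gamma$ of one eligible label $\gamma_i$ for each slice $i=0,\dots,n-1$, extended periodically. For fixed $\gamma$ we write $Y^\gamma$ for the resulting categories, and put
$$\overline D[f]=\max_\sigma\max_\gamma E[f(Y^\gamma)].$$
Let $B_f(\theta)$ denote the expectation of $f$ under i.i.d. sampling with chances $\theta$. This is a polynomial on $\Delta$.

### 5.2 *A Fixed Set of Priors*

With the categories named in the order $\sigma$, define
$$\mathbb L_\sigma=\big\{(t_j-t_{j-1})_{j=1}^d:\ t\in[0,1]^d,\ t_0=t_d\big\},\qquad\mathscr M=\bigcup_\sigma\mathscr B(\mathbb L_\sigma).\tag{7}$$
The set $\mathbb L_\sigma$ is the image of a cube under a linear map onto $H$ that sends the centre of the cube to the origin. So Theorem 4.1 applies to it.

The set $\mathscr M$ consists of proper densities and does not depend on the data. It is invariant under translations of $w$ and permutations of the categories. It satisfies prior ignorance for every linear function of $\theta$. We write $\overline E[f\mid\mathbf n]$ for its upper predictive expectation.

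We call $f$ *monotone* if the categories can be ranked so that raising the rank of one argument never decreases $f$. If $f$ is monotone, so is $-f$. Every function of one observation is monotone.

**Theorem 5.2.** *For every non-empty sample, every horizon $m$ and every $f$,*
$$\overline D[f]\le\overline E[f\mid\mathbf n]\le\overline N[f].\tag{8}$$
*If $f$ is monotone, the three values coincide.*

*Proof.* Consider first the left inequality. Fix $\sigma$ and $\gamma$. Let $t_j=1$ if $\gamma_{N_j}\le j$, and $t_j=0$ otherwise. By (6), $\gamma_i\le j$ if and only if $i<N_j+t_j$. So category $j$ receives
$$\alpha_j=n_j+t_j-t_{j-1}\ge0$$
whole slices, and $\alpha-\mathbf n\in\mathbb L_\sigma$. Thus $E[f(Y^\gamma)]$ is the mean of $B_f$ under $\mathrm{Dir}(\alpha)$, where a zero parameter means a zero coordinate.

By Theorem 4.1(iii), $\alpha$ is a limit of positive vectors $\alpha'$, with sum $n$, for which $\mathrm{Dir}(\alpha')$ is a limit of posteriors from $\mathscr B(\mathbb L_\sigma)$. Dirichlet moments are polynomials in the parameters when their sum is fixed. The left inequality follows.

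Consider now the right inequality, and fix a prior in $\mathscr B(\mathbb L_\sigma)$. We label $V_1,\dots,V_m$ one at a time, so that their categories follow the predictive distribution of this prior and the labels remain non-decreasing along the line.

Suppose that the current counts are $\mathbf n'$, with total $n'$ and cumulative sums $N'_h$. Index the current marks so that those labelled $h$ have indices $N'_{h-1}+1,\dots,N'_h$. By Theorem 4.1(ii), the next predictive probabilities have the form
$$p_j=\frac{n'_j+t_j-t_{j-1}}{n'},\qquad t\in[0,1]^d .$$
Extend $t$ periodically. Since $p_j\ge0$, the sequence $N'_h+t_h$ is non-decreasing. If the next point falls in the current slice $i$, draw an independent uniform variable $\xi$ on $(0,1)$. Give the point the label $h$ for which
$$N'_{h-1}+t_{h-1}<i+\xi\le N'_h+t_h ,$$
and label its integer translates periodically.

These inequalities imply $N'_{h-1}\le i\le N'_h$. By (6), the labels remain non-decreasing. The successive ranks of i.i.d. uniform variables are independent and uniform, and the earlier labels depend only on earlier ranks and auxiliary variables. Given these, $i+\xi$ is therefore uniform on an interval of length $n'$. Hence the new category is $j$ with probability $p_j$.

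After $m$ steps, the categories have the required predictive distribution, and they equal $Y^\chi$ for some colouring $\chi$. The predictive expectation of $f$ is thus at most $E[F]=\overline N_\sigma[f]$.

Finally, let $f$ be monotone. For each $\sigma$, give every slice an eligible label whose category has the highest rank. The resulting $\gamma$ satisfies $f(Y^\gamma)=F$ almost surely, so $\overline D[f]=\overline N[f]$. □

For $m=1$ we recover (5), which also confirms that Definition 5.1 extends the usual NPI bounds. Indeed, each $\mathbb L_\sigma$ is contained in the box $\mathbb L_1$. The maximum in Corollary 4.2 for $c=1$ is attained at a vector $\ell\in\{-1,0,1\}^d$. This vector belongs to $\mathbb L_\sigma$ for any order in which its non-zero entries alternate in sign.

### 5.3 *The Agreement Cannot Be Extended*

One might hope to reach more of the NPI bounds with other priors, perhaps finitely additive or data-dependent. To cover all these possibilities, fix the sample and take any non-empty set $\mathscr Q$ of probability measures on the closed simplex $\Delta$. Put
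$$\overline Q[f]=\sup_{Q\in\mathscr Q}\int B_f\,dQ .$$
Finitely additive posteriors give nothing more, since on continuous functions on $\Delta$ they agree with countably additive ones. We say that $\mathscr Q$ is *within NPI* if $\overline Q[f]\le\overline N[f]$ for all horizons and all $f$.

**Theorem 5.3.** *Let $\mathscr Q$ be within NPI. If $\overline Q[f]=\overline N[f]$ for a function $f$, then*
$$\overline D[f]=\overline E[f\mid\mathbf n]=\overline N[f].$$

*Proof.* Let $\theta^\chi\in\Delta$ be the vector of arc lengths of a colouring, and define
$$C_\sigma[f]=E\Big[\sup_\chi B_f(\theta^\chi)\Big].$$
We first show that
$$\overline Q[f]\le\max_\sigma C_\sigma[f].\tag{9}$$
Let $f_M$ be $B_f$ evaluated at the relative frequencies of the next $M$ observations. For each $Q\in\mathscr Q$, the law of large numbers gives $\int B_{f_M}dQ\to\int B_f\,dQ$. On the wheel, each category occupies an arc. By the Glivenko–Cantelli theorem, the frequencies of the categories of $V_1,\dots,V_M$ converge almost surely to $\theta^\chi$, uniformly in $\chi$. Hence $\overline N_\sigma[f_M]\to C_\sigma[f]$. Passing to the limit in $\int B_{f_M}dQ\le\overline N[f_M]$ proves (9).

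Now fix $\sigma$, the marks $X$ and a colouring $\chi$. In each slice, some eligible label occupies a subinterval of relative length at least $1/(d+1)$. Choose one such label per slice, obtaining a simple colouring $\gamma$.

Conditionally on $X$ and on the arrangement of $V_1,\dots,V_m$, all these points fall in the chosen subintervals with probability at least $(d+1)^{-m}$. The order within slices does not affect this probability, by symmetry. On this event $Y^\chi=Y^\gamma$. Moreover, $F-f(Y^\chi)\ge0$ always, and $F-f(Y^\gamma)$ depends only on the arrangement. Therefore
$$E[F\mid X]-B_f(\theta^\chi)\ \ge\ (d+1)^{-m}\min_\gamma E[F-f(Y^\gamma)\mid X]\ \ge0 .\tag{10}$$
The middle term does not depend on $\chi$. Taking the supremum over $\chi$ and then expectations gives $C_\sigma[f]\le\overline N_\sigma[f]$.

Suppose that $E[f(Y^\gamma)]<\overline N_\sigma[f]$ for every $\gamma$. Then each $\gamma$ has an arrangement on which $f(Y^\gamma)<F$. Almost surely, every arrangement has positive probability given $X$. As there are finitely many $\gamma$, the middle term of (10) is almost surely positive. Hence $C_\sigma[f]<\overline N_\sigma[f]$.

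If $\overline Q[f]=\overline N[f]$, then (9) gives an order $\sigma$ with $C_\sigma[f]=\overline N_\sigma[f]=\overline N[f]$. By the previous paragraph, some simple colouring attains this value. So $\overline D[f]=\overline N[f]$, and (8) completes the proof. □

By (8), the posteriors of $\mathscr M$ are themselves within NPI. Thus, for every non-empty sample and every $f$, the following are equivalent:

- some set of posteriors within NPI attains $\overline N[f]$;
- the fixed set of priors $\mathscr M$ attains it;
- one of the finitely many Dirichlet distributions given by simple colourings attains it.

These conditions can fail with only two future observations.

**Corollary 5.4.** *Suppose that $2\le n_j\le n-2$, and let $A$ be the event that exactly one of the next two observations is in category $j$. Every set of posteriors within NPI gives $A$ a lower probability strictly greater than that of NPI. In particular, for such a sample no set of posteriors reproduces NPI at all horizons.*

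*Proof.* Write $s=n_j$. For every order, $s-1$ slices must have category $j$, and $n-s-1$ slices cannot have it. The other two may be given wholly to $j$ or wholly to other categories. So $A$ holds for all colourings exactly when one point falls in the first group and one in the second. This gives
$$\underline N[I_A]=\frac{2(s-1)(n-s-1)}{n(n+1)} .$$
A simple colouring gives $A$ the probability $2a(n-a)/(n(n+1))$, with $a\in\{s-1,s,s+1\}$. All three values exceed $\underline N[I_A]$. Apply Theorem 5.3 to $f=-I_A$. □

## 6. Some Examples

### 6.1 *A Sample with Unobserved Categories*

The sample $\mathbf n=(2,0,0,0)$ and the event $J=\{1,2\}$ are used in [5, Sec. 7.3] to separate the conjugate model from NPI. The lower probabilities reported there are $0$ and $1/2$, respectively. The first value comes from [5, Eq. (22)], which also gives $1/2$ to the smaller event $\{1\}$. For this sample, that formula therefore cannot be the lower envelope of any set of probabilities.

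With $\mathscr B(\mathbb L_1)$, the set (3) is $\{p\in\Delta:p_1\ge1/2\}$. Both events have lower probability $1/2$, as in NPI.

### 6.2 *Election Polls*

Suppose that a poll records $n_A,n_B\ge1$ supporters of two candidates and $n_C\ge0$ other voters. The event that $A$ beats $B$ among the next $m$ voters is monotone for the ranking $B<C<A$. Giving each slice its lowest-ranked eligible category yields, for every order,
$$\mathrm{Dir}(n_A-1,\ n_B+1,\ n_C).$$
By Theorem 5.2, this distribution gives the lower probability of the event under both $\mathscr M$ and NPI, for every $m$. When it is proper, it is the one-vote swing posterior used in [5, Sec. 8.2] with $c=1$. That posterior therefore has both an NPI interpretation and a justification by countably additive priors.

## 7. Conclusions

We have studied near-ignorance in exponential families on $\mathbb R^k$ for the samples at which conjugate posteriors become improper. For symmetric $\mathbb L$, rules that use only the posterior kernel must enlarge the set of means by $\kappa(\mathbb L)$ in the worst case. This factor is $2-2/k$ for the box and the cross-polytope. Proper priors with $\nabla\ln p\in\mathbb L$ avoid the enlargement. For categorical data, a fixed set of such priors stays within NPI and attains every NPI bound that any set of posteriors within NPI can attain. These include all one-step and all monotone multi-step bounds.

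Two questions remain open. The first is whether $\kappa(\mathbb L)$ can be attained by a truncation for every symmetric $\mathbb L$; we have shown this for three shapes. The second is how to compute $\overline E[f\mid\mathbf n]$ efficiently when the two outer terms of (8) differ.
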